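# Worst-Case Robustness of the Virtual-Input Design for Discrete-Time Linear Systems: An Inverse-Square Threshold for the Conditioning of the State Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tripathy, Kar and Paul control a discrete-time system with mismatched uncertainty using the optimal gain of a virtual system that has an extra input. This paper bounds how much robustness that design gives up. The uncertainty is unstructured and norm bounded. The benchmark is $\delta_*$, the supremal quadratic stability margin over all static state feedbacks. The weights on the real and virtual inputs are arbitrary positive definite matrices, and the total state weight has condition number at most $\chi$.

Consider plants of order at most $n$ with $\delta_*\ge\delta$, and suppose that $\nu=\min\{n,\ln(1/(\chi\delta^2))\}\ge2$. In the worst case, the best tuning loses a factor between $c\nu/\ln\nu$ and $C\nu$, where $c$ and $C$ are absolute constants. Thus a bounded loss at all orders is possible exactly when $\chi$ is at least of order $\delta^{-2}$. The lower bound uses explicit single-input plants, and the loop is destabilized by a constant error in one entry. On a subfamily of these plants, the virtual input improves the best margin by a factor of exactly the order $\ln n$.

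**Index Terms.** Discrete-time robust control, mismatched uncertainty, virtual input, optimal control, event-triggered control, lower bounds.

## I. Introduction

Event-triggered control saves communication by updating the input only when a state-dependent condition is met [2], [3]. The usual design first selects a gain and then derives the triggering condition from input-to-state stability (ISS) with respect to the measurement error. For an uncertain plant, the gain therefore limits the uncertainty that the whole scheme can handle.

Lin obtains robust gains by solving an auxiliary optimal control problem [4]. Garcia and Antsaklis treat matched uncertainty in discrete time with limited communication [5]. Tripathy, Kar and Paul [1] address mismatched uncertainty by adding a virtual input in the unactuated directions. This input enters the Riccati equation but is not applied to the plant. They give sufficient conditions for stability and suggest a game formulation as future work.

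Two things could be improved in such a design: the stability test and the gain. If the gain fails to stabilize an admissible plant, no sharper test can help. A lower bound for the gain must, however, cover every tuning, including a full matrix of weights on the virtual input. It must also restrict the state weight, because an $H_\infty$ gain can be reproduced by putting the solution of the game into that weight. This paper restricts only its condition number and finds how large that number must be.

### Highlights of contributions

(i) Single-input plants of order $n$ are constructed on which every tuning with $\chi\delta_*^2\le C^{-n}$ loses a factor of at least $cn/\ln n$. The bound concerns actual instability and allows arbitrary positive definite input weights.

(ii) When the coupling in these plants is sufficiently weak, the best loss is of order $n/\ln n$ with the virtual input and of order $n$ without it.

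(iii) For every stabilizable plant and every $\chi\ge1$, some tuning loses at most $9+\ln^+(1/(\chi\delta_*^2))$. This bound concerns the margin of the gain, and the gain need not pass the test of [1].

(iv) These results locate the threshold for a bounded, order-independent loss at $\chi\asymp\delta_*^{-2}$.

### Notation & Definitions

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|x\|_P^2=x^*Px$, and $\|f\|_\infty=\max_{|z|=1}\|f(z)\|$. A matrix is Schur if its eigenvalues lie in the open unit disc. The coordinate vectors are $\mathbf e_i$, the all-ones vector is $\mathbf 1$, and $\ln^+t=\max\{0,\ln t\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants implicit in $O(\cdot)$ and $\asymp$ are also absolute.

**Definition 1.** For a real gain $K$, put $A_c=A+BK$. Its *margin* is
$$\delta(K)=\|(zI-A_c)^{-1}\|_\infty^{-1}$$
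if $A_c$ is Schur, and zero otherwise. The *optimal margin* is $\delta_*=\sup_K\delta(K)$, and the *loss* of $K$ is $\delta_*/\delta(K)$.

For a stabilizable pair, $0<\delta_*\le1$.

## II. Robust Control Design

*System description:* Consider
$$x(k+1)=(A+\Delta A(k))x(k)+Bu(k),\qquad \|\Delta A(k)\|\le\delta, \tag{1}$$
where $x\in\mathbb R^n$ and $(A,B)$ is stabilizable.

*Robust control problem:* The law $u=Kx$ quadratically stabilizes (1) if and only if $\delta<\delta(K)$ [6]. In particular, a constant destabilizing perturbation has norm at least $\delta(K)$. The number $1/\delta_*$ is the optimal attenuation level of the state-feedback $H_\infty$ game [7].

*Optimal control approach:* Let $\Pi=I-BB^+$. The virtual system of [1] is $x(k+1)=Ax(k)+Bu(k)+\alpha\Pi v(k)$, with weights $R_1>0$ on $u$ and $R_2>0$ on $v$. Put
$$\bar Q=Q+F+\beta^2I,\qquad W=\alpha^2\Pi R_2^{-1}\Pi,$$
where $Q\ge0$ and $F$ bounds $\epsilon^{-1}\Delta A^T\Delta A$. The design is
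$$P=\bar Q+A^T(P^{-1}+BR_1^{-1}B^T+W)^{-1}A, \tag{2}$$
$$K=-R_1^{-1}B^T(P^{-1}+BR_1^{-1}B^T+W)^{-1}A. \tag{3}$$
For $\bar Q>0$, equation (2) has a unique solution $P>0$.

**Definition 2.** The set $\mathcal K_\chi$ consists of the gains (3) obtained from any real $\alpha$, any $R_1,R_2>0$, and any $\bar Q>0$ with $\lambda_{\max}(\bar Q)/\lambda_{\min}(\bar Q)\le\chi$.

**Remark 1.** A common scaling of the weights leaves $K$ unchanged, so we assume $I\le\bar Q\le\chi I$. Each such $\bar Q$ arises from $\epsilon=2\delta^2$, $F=\beta^2I=I/2$ and $Q=\bar Q-I$. The additional inequalities in [1] are not imposed. A lower bound on the loss over $\mathcal K_\chi$ therefore holds whichever test is used.

**Theorem 1.** *For every stabilizable $(A,B)$ and every $\chi\ge1$, some $K\in\mathcal K_\chi$ with $\alpha=0$ satisfies*
$$\frac{\delta_*}{\delta(K)}\le\min\Big\{3n+1,\ 9+\ln^+\frac1{\chi\delta_*^2}\Big\}.$$

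*Proof.* See Appendix A. ∎

With event-triggered updates at times $k_i$ and error $e(k)=x(k_i)-x(k)$, the loop becomes
$$x(k+1)=(A_c+\Delta A(k))x(k)+BKe(k). \tag{4}$$
If $\delta<\delta(K)$, the small-gain theorem shows that (4) is ISS with respect to $e$. It also shows that updating whenever $\|e\|^2\ge\mu\|x\|^2$ gives exponential stability if $\sqrt\mu\,\|BK\|<\delta(K)-\delta$. Conversely, (4) is not ISS if some admissible constant $\Delta A$ makes $A_c+\Delta A$ non-Schur.

**Problem statement:** Determine how far the best gain in $\mathcal K_\chi$ can fall below the optimal margin.

*Proposed solution:* We construct plants on which a small loss requires exponentially large normalized modal gains. We then show that the design (2)–(3) keeps these gains bounded.

## III. Main Theoretical Results

Let $N\ge4$, $n=N+1$ and $\eta>0$. Put
$$\lambda_i=4^{-i},\qquad\theta_i=1+\lambda_i,\qquad\sigma_i=(-1)^{N-i}.$$
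Write $s=x_n$, and let a superscript $+$ denote the next state. The nominal plant is
$$\begin{aligned}
x_i^+&=\theta_ix_i+\sigma_i(\theta_i-\theta_N)x_N+(1-\sigma_i)\eta s,\qquad i<N,\\
x_N^+&=\theta_Nx_N+\eta s,\\
s^+&=u.
\end{aligned} \tag{5}$$
Thus $B=\mathbf e_n$.

**Theorem 2.** *There are absolute constants $c,C,C_0>0$ such that the following holds for (5) whenever $\chi\ge1$ and*
$$\chi\eta^2\le C_0^{-N}. \tag{6}$$

*(a) $\|A\|\le2$ and $c\eta\le\delta_*\le\eta$.*

*(b) For every $K\in\mathcal K_\chi$ there are an index $l\le N$ and a real $p$ with*
$$|p|\le C\eta\,\frac{\ln N}{N}$$
*such that $A+p\,\mathbf e_l\mathbf e_n^T+BK$ is not Schur.*

*(c) If this $K$ is obtained with $\alpha=0$, one can take $|p|\le2\eta/N$.*

*(d) If $\eta$ is sufficiently small, depending on $N$, some $K\in\mathcal K_1$ has $\delta(K)\ge c\eta\ln N/N$.*

The perturbation in (b) is entirely mismatched, since its range is orthogonal to $B$. The proof uses four lemmas. The first holds for any plant and is a one-sided form of Kalman's return difference identity [8].

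**Lemma 1.** *Let $S=(P^{-1}+W)^{-1}$ and $H=R_1+B^TSB$. Then*
$$K=-H^{-1}B^TSA,\quad S\le P,\quad \bar Q\le P\le\bar Q+A^TSA,\quad S^{-1}B=P^{-1}B. \tag{7}$$
*If $|z|=1$ and the complex vectors $x,u$ satisfy $zx=Ax+Bu$, then*
$$\|u-Kx\|_H^2\le\|u\|_{R_1}^2+\|x\|_{\bar Q}^2, \tag{8}$$
*with equality when $\alpha=0$.*

*Proof.* The matrix inversion lemma gives the formula for $K$. The rest of (7) follows from (2), $W\ge0$ and $WB=0$. Completing the square gives, for all $x,u$,
$$\|Ax+Bu\|_S^2+\|u\|_{R_1}^2=\|u-Kx\|_H^2+\|x\|_P^2-\|x\|_{\bar Q}^2. \tag{9}$$
Now use $\|zx\|_S\le\|x\|_P$, which is an equality when $W=0$. ∎

For (5), put $V=[\mathbf e_1,\dots,\mathbf e_{N-1},\sigma]$ and $y=V(x_1,\dots,x_N)^T$. Then
$$y_i^+=\theta_iy_i+\eta s,\qquad 1\le i\le N.$$
Since $V^{\pm1}=I\pm(\sigma-\mathbf e_N)\mathbf e_N^T$, both matrices have norm at most $N$. Each row of $V$ has norm at most 2.

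Define
$$b_i(z)=\prod_{j\ne i}\frac{z-\theta_j}{\theta_jz-1}.$$
These functions have modulus one on the unit circle, and
$$1\ge|b_i(\theta_i)|=\prod_{j\ne i}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j+\lambda_i\lambda_j}\ge\prod_{j\ge1}\Big(\frac{1-4^{-j}}{1+2\cdot4^{-j}}\Big)^2=:b_0>0. \tag{10}$$
The constant $C_0$ is chosen last. It is taken large enough that (6) implies
$$2N4^N\eta\sqrt\chi\le\tfrac12. \tag{11}$$

**Lemma 2.** *Under (11), part (a) of Theorem 2 holds.*

*Proof.* From (5), $\|A\|\le\theta_1+(\sum\lambda_i^2)^{1/2}+2\eta\sqrt N\le2$. The perturbation $-\eta\,\mathbf e_N\mathbf e_n^T$ disconnects the unstable state $x_N$, so $\delta_*\le\eta$.

For the other bound we use interpolating functions of P. Beurling's type [9, Ch. VII]:
$$f_i(z)=\frac{b_i(z)\psi_i(z)}{b_i(\theta_i)\psi_i(\theta_i)},\qquad \psi_i(z)=\frac{z-1}{z(\theta_iz-1)^2}.$$
They are stable, vanish to second order at infinity, and satisfy $f_i(\theta_i)=1$ and $f_i(\theta_j)=0$ for $j\ne i$. On the unit circle put $t=|z-1|$. Then $|\theta_iz-1|^2=\lambda_i^2+\theta_it^2$, so
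$$\sum_i|f_i(z)|\le C\sum_i\frac{\lambda_it}{\lambda_i^2+t^2}\le C.$$

Add a disturbance $w$ to (5), and put $\omega=V(w_1,\dots,w_N)^T$. The transformed plant equations are solved by
$$s=\frac{w_n}{z}-\sum_if_i(z)\Big(\frac{\omega_i}{\eta}+\frac{w_n}{\theta_i}\Big),\qquad y_i=\frac{\eta s+\omega_i}{z-\theta_i},\qquad u=zs-w_n.$$
The pole at $\theta_i$ cancels, so the map $w\mapsto(x,u)$ is stable and strictly proper. On the circle, $|s|\le C\|w\|/\eta$ and $|y_i|\le C4^i\|w\|$. By (11), the map $w\mapsto x$ has norm less than $\gamma=C/\eta$.

It remains to pass to a static gain, by a standard argument (compare [10]). Take a minimal realization $(\hat A,\hat B,[C_x;C_u])$ of $w\mapsto(x,u)$. The plant equation and controllability give $C_x\hat B=I$ and $C_x\hat A=AC_x+BC_u$. The bounded real lemma gives $\hat P>0$ with
$$\|\hat A\hat x+\hat Bw\|_{\hat P}^2-\|\hat x\|_{\hat P}^2\le\gamma^2\|w\|^2-\|C_x\hat x\|^2.$$
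Let $Jx$ be the preimage of $x$ under $C_x$ of least $\hat P$-norm, and put $K=C_uJ$. Since $\hat AJx+\hat Bw$ is a preimage of $A_cx+w$,
$$\|J(A_cx+w)\|_{\hat P}^2-\|Jx\|_{\hat P}^2\le\gamma^2\|w\|^2-\|x\|^2.$$
Hence $A_c$ is Schur and $\delta(K)\ge1/\gamma$. ∎

Call a gain *$\kappa$-robust* if $A_c+p\,\mathbf e_l\mathbf e_n^T$ is Schur for all $l\le N$ and all real $|p|\le\eta/\kappa$. The choice $l=N$, $p=-\eta$ shows that this forces $\kappa>1$.

Write a stabilizing gain as $Kx=g_0s+\sum_ig_iy_i$, and let $a(z)=\det(zI-A_c)$. Then
$$\phi(z):=z-g_0-\eta\sum_i\frac{g_i}{z-\theta_i}=\frac{a(z)}{\prod_i(z-\theta_i)}. \tag{12}$$
The polynomial $a$ is positive and increasing on $[1,\infty)$. Taking residues shows that $g_i$ has sign $(-1)^i$. Define the *normalized modal gains*
$$d_i=\frac{\eta|g_i|}{\lambda_i}=\frac{a(\theta_i)}{\lambda_i\prod_{j\ne i}|\lambda_i-\lambda_j|}>0. \tag{13}$$

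**Lemma 3.** *Every $\kappa$-robust gain satisfies*
$$\max_id_i\ge\frac c\kappa\exp\Big(\frac{N-3}{104\kappa}\Big),\qquad \min_id_i\ge\frac{c}{N\kappa12^N}. \tag{14}$$

*Proof.* Put $h_i(t)=\lambda_i/(\lambda_i-t)$, so that
$$\phi(1+t)=1+t-g_0+\sum_i(-1)^id_ih_i(t).$$
The perturbation $p\,\mathbf e_l\mathbf e_n^T$ adds $(p/\eta)\sum_i(-1)^iV_{il}d_ih_i(t)$ to this function. The result cannot vanish for $t\ge0$ outside $\{\lambda_1,\dots,\lambda_N\}$. At all such $t$, therefore,
$$\Big|\sum_id_ih_i(t)\Big|\le\kappa|\phi(1+t)|,\qquad d_l|h_l(t)|\le\kappa|\phi(1+t)|\quad(l<N). \tag{15}$$

For $1\le j\le N$, put
$$t_j=\lambda_j/2,\qquad\phi_j=\phi(1+t_j),\qquad\bar d_j=\sum_i4^{-|i-j|}d_i.$$
Since $h_i(t_j)=(1-4^{i-j}/2)^{-1}$, we have
$$|h_i(t_j)-1_{\{i\le j\}}|\le4\cdot4^{-|i-j|}, \tag{16}$$
and hence $|h_i(t_j)-h_i(t_{j-1})|\le21\cdot4^{-|i-j|}$ for $j\ge2$.

By (12), $\phi_j$ has sign $(-1)^j$. For even $j$, subtracting $\phi_{j-1}$ from $\phi_j$ gives
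$$|\phi_j|+|\phi_{j-1}|+3t_j\le21\bar d_j. \tag{17}$$
In particular, $\bar d_2\ge1/224$. By (15)–(17), for even $j$,
$$\sum_{i\le j}d_i\le\kappa|\phi_j|+4\bar d_j\le25\kappa\bar d_j.$$

Let $M_j=\bar d_2+\bar d_4+\dots+\bar d_j$ and $M_0=0$. Summing the geometric weights gives
$$M_j\le2\sum_{i\le j}d_i+2\bar d_j\le52\kappa\bar d_j=52\kappa(M_j-M_{j-2}).$$
Thus $M_j\ge e^{1/(52\kappa)}M_{j-2}$. Also $\bar d_j\le2\max_id_i$. At the largest even $j\le N$,
$$\tfrac1{224}e^{(N-3)/(104\kappa)}\le M_j\le104\kappa\max_id_i,$$
which is the first bound.

For the second, $a(1+t_i)\le a(\theta_i)$ and (13) give
$$|\phi_i|\le2d_i\prod_{j\ne i}\frac{|\lambda_i-\lambda_j|}{|t_i-\lambda_j|}\le3^Nd_i.$$
By (15) and the triangle inequality, $d_l|h_l(t_i)|\le N\kappa|\phi_i|$ for every $l\le N$. Since $|h_l(t_i)|\ge4^{-N}$, we obtain $\max_ld_l\le N\kappa12^Nd_i$. Finally, $\max_ld_l\ge\bar d_2/2\ge1/448$. ∎

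**Lemma 4.** *Assume (6), and let $K\in\mathcal K_\chi$ be $\kappa$-robust with $\kappa\le N$. Then $\max_id_i\le C$. If $\alpha=0$, then also $d_i\ge\frac23|\phi(1)|$ for every $i$.*

*Proof.* *Step 1: reduction to the unit circle.* The function
$$D(z)=\frac{a(z)}{z\prod_j(\theta_jz-1)}$$
is analytic and has no zeros on $|z|\ge1$, including infinity. On the circle, $|D|=|\phi|$. By (13),
$$|D(\theta_i)|=\frac{d_i|b_i(\theta_i)|}{\theta_i(\theta_i+1)}. \tag{18}$$
The maximum principle for $D$ and $1/D$, together with (10), gives
$$2\min_{|z|=1}|\phi|\le d_i\le\frac3{b_0}\|\phi\|_\infty. \tag{19}$$

Let $\bar q=B^T\bar QB\ge1$. Apply (8) with $u=z$, $s=1$ and $y_i=\eta/(z-\theta_i)$. Then $u-Kx=\phi(z)$, and (11) gives $\|x-B\|_{\bar Q}\le1/2\le\sqrt{\bar q}/2$. Thus
$$H|\phi(z)|^2\le R_1+\tfrac94\bar q,\qquad|z|=1. \tag{20}$$
If $\alpha=0$, equality in (8) also gives $H|\phi|^2\ge R_1+\bar q/4$. Then $\|\phi\|_\infty\le3\min_{|z|=1}|\phi|$, and (19) proves the last assertion.

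For general $\alpha$, it suffices by (19) and (20) to prove $B^TSB\ge\bar q/2$.

*Step 2: a splitting of $B$.* Put
$$\bar x=\frac{S^{-1}B}{B^TS^{-1}B},\qquad\bar v=B-\bar x.$$
Then $B^T\bar x=1$, $\bar v\in B^\perp$ and $\bar x^TS\bar v=0$. Since $S^{-1}B=P^{-1}B$, we have $\|\bar x\|_S=\|\bar x\|_P\ge\|\bar x\|_{\bar Q}\ge1$. Therefore
$$B^TSB\ge\|\bar x\|_{\bar Q}^2+\|\bar v\|_S^2,\qquad H\ge1. \tag{21}$$

*Step 3: $S$ is large on $B^\perp$.* The subspace $B^\perp=\{s=0\}$ is invariant under $A$. Let $A_0$ be the restriction of $A$ to it, and let $r_i$ be the eigenvector with $y=\mathbf e_i$. Define a Hilbert norm on $B^\perp$ by
$$\|v\|_Z^2=\|v\|_S^2+\sum_{k\ge1}\|A_0^{-k}v\|_{\bar Q}^2.$$
Since $\|A_0^{-k}\|\le N^2\theta_N^{-k}$,
$$\|v\|_Z^2\le\|v\|_S^2+\chi N^44^N\|v\|^2. \tag{22}$$

The inequality $S\le\bar Q+A^TSA$ makes $A_0^{-1}$ a contraction in the $Z$-norm. Von Neumann's inequality [11] states that $\|f(T)\|\le\|f\|_\infty$ for a Hilbert space contraction $T$ and a function $f$ analytic near the closed disc. Apply it to $f(z)=b_i(1/z)$ and $v=\sum_jy_jr_j$. This gives
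$$b_0|y_i|\,\|r_i\|_S\le\|v\|_Z.$$

By (7), $g_i=-\theta_iH^{-1}B^TSr_i$. Since $B^TSB\le H$ and $H\ge1$, we have $|g_i|\le2\|r_i\|_S$. The second bound in (14) and $\kappa\le N$ now give $\|r_i\|_S\ge C^{-N}/\eta$. Also $\max_i|y_i|\ge N^{-3/2}\|v\|$. Hence
$$\|v\|_Z^2\ge C^{-N}\eta^{-2}\|v\|^2,$$
with $C$ independent of $C_0$. For $C_0$ large enough, (6) and (22) imply
$$\|v\|_S^2\ge\chi\|v\|^2\ge\|v\|_{\bar Q}^2\qquad\text{for all }v\in B^\perp.$$
Substitution in (21) gives $B^TSB\ge\|\bar x\|_{\bar Q}^2+\|\bar v\|_{\bar Q}^2\ge\bar q/2$. ∎

*Proof of Theorem 2.* Part (a) is Lemma 2. Suppose that $K\in\mathcal K_\chi$ is $\kappa$-robust with $\kappa\le N$. Lemmas 3 and 4 give
$$N-3\le104\kappa\ln(CN).$$
Thus no gain in $\mathcal K_\chi$ is $\kappa$-robust for $\kappa=cN/\ln N$ with $c$ small enough. This proves (b).

If $\alpha=0$, Lemma 4 and (15) at $t=0$ give
$$\tfrac23N|\phi(1)|\le\sum_id_i\le\kappa|\phi(1)|.$$
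Since $\phi(1)\ne0$, the value $\kappa=N/2$ is impossible. This proves (c). Part (d) is proved in Appendix B. ∎

**Corollary 1.** *Let $\mathcal L(n,\delta,\chi)$ be the supremum of $\inf_{K\in\mathcal K_\chi}\delta_*/\delta(K)$ over all stabilizable plants of order at most $n$ with $\delta_*\ge\delta$. If $\nu=\min\{n,\ln(1/(\chi\delta^2))\}\ge2$, then*
$$c\,\frac{\nu}{\ln\nu}\le\mathcal L(n,\delta,\chi)\le C\nu.$$
*If only $\alpha=0$ is allowed, the corresponding quantity is of order $\nu$.*

*Proof.* Theorem 1 gives the upper bounds. For bounded $\nu$, the lower bounds hold because every loss is at least one. Otherwise take $\eta=\delta/c$, with $c$ from Theorem 2(a), and the largest $N\le n-1$ satisfying (6). Then $N\asymp\nu$, and parts (a)–(c) apply. ∎

Together with Theorem 1, this shows that $\sup_n\mathcal L(n,\delta,\chi)$ stays bounded along a sequence of pairs $(\delta,\chi)$ if and only if $\chi\delta^2$ stays bounded away from zero.

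**Remark 2.** Fix $N$ and $\chi$, and take $\eta$ sufficiently small. Theorems 1 and 2 determine three margins for (5) up to absolute constants.

| Gains allowed | Best margin |
|---|---|
| $\mathcal K_\chi$ with $\alpha=0$ | $\asymp\eta/N$ |
| $\mathcal K_\chi$ | $\asymp\eta\ln N/N$ |
| All static gains | $\asymp\eta$ |

The logarithm in Theorem 2(b) therefore cannot be removed. Whether other plants force a loss of order $\nu$ in the presence of the virtual input is not settled here.

**Remark 3.** There is no such loss for matched uncertainty $\Delta A=B\Phi$ with $\|\Phi\|\le\delta$. Take $\bar Q=I$, $\alpha=0$ and $R_1=rI$. Lemma 1 gives $\|(zI-A_c)^{-1}B\|_\infty^2\le r+\|B^TPB\|$. For any stabilizing $K'$, optimality of $P$ gives
$$\limsup_{r\to0}\|B^TPB\|\le\|(zI-A-BK')^{-1}B\|_\infty^2.$$
The design thus approaches the optimal matched quadratic margin.

### Comparison with existing results

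The conditions in [1], [4], [5] are sufficient conditions for particular tunings. Theorem 2 limits all gains in $\mathcal K_\chi$ at once. On (5), another static gain, used with the same form of triggering rule, tolerates uncertainty larger by a factor of order at least $N/\ln N$.

Soroka and Shaked [12] showed by example that an LQ regulator can be sensitive to parameter errors. The lower bound here is uniform over the weights, allows a virtual input, and is relative to the best margin of the same plant. Bolzern et al. [13] give $H_\infty$ guarantees for regulators with actuator disturbances, which is the matched setting of Remark 3.

Perturbation results for LQ control, such as [14], hold within a radius given by an inverse power of $\|P\|$; see [15] for a recent frequency-domain treatment of Riccati perturbations. A radius of that form bounds the loss only by a power of $1/\delta_*$. The role of Hankel operators in comparing LQ and worst-case control is well established, for example in [16]. The two Hankel estimates in Appendix A are classical [17], [18], and the main addition in Theorem 1 is the dependence on $\chi$.

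Priess et al. [19] minimize the condition number of the weights in an inverse LQ problem. I am not aware of an earlier bound on the condition number needed for near-optimal robustness.

## IV. Numerical Example and Comparative Study

For $N=4$, the plant (5) has $B=\mathbf e_5$ and
$$A=\begin{bmatrix}
5/4&0&0&-63/256&2\eta\\
0&17/16&0&15/256&0\\
0&0&65/64&-3/256&2\eta\\
0&0&0&257/256&\eta\\
0&0&0&0&0
\end{bmatrix}.$$
Take $\alpha=0$ and let $\chi\eta^2\to0$. Equality in (8) shows that the ratio of the largest to the smallest value of $|\phi|$ on the circle tends to one, uniformly over the tunings. By (18),
$$\frac{d_i}{|\phi(1)|}\to\frac{\theta_i(\theta_i+1)}{|b_i(\theta_i)|}\approx5.86,\ 7.36,\ 6.64,\ 3.96\qquad(i=1,\dots,4).$$

The perturbation with $l=4$ and $p=-\eta|\phi(1)|/\sum_id_i$ creates the eigenvalue one. In this limit, each such loop acquires a nonzero equilibrium when the entry $A_{45}$ is reduced by about 4.2%. A trajectory starting there with an initial update has $e(k)=0$ at all times, so no choice of later triggering instants makes it converge to zero.

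Without the virtual input, the tolerable fraction of $\eta$ decreases as $1/N$. The optimal margin remains at least a fixed fraction of $\eta$. The constants in these comparisons have not been optimized.

## V. Conclusion

For unstructured norm-bounded uncertainty, the virtual-input design can stay within a constant factor of the optimal quadratic margin at all plant orders exactly when its state weight may have condition number of order $\delta_*^{-2}$. Far below that threshold, arbitrary weights on the real and virtual inputs cannot prevent an unbounded worst-case loss. On the weakly coupled plants constructed here, the virtual input recovers a factor of order $\ln n$. Closing the factor $\ln\nu$ between the general bounds in Corollary 1 remains open.

## Appendix A: Proof of Theorem 1

For a matrix function $f(z)=\sum_{k\ge0}f_kz^k$ analytic near the closed disc, let $\|f\|_{\rm H}$ be the norm of the Hankel matrix $[f_{j+l}]_{j,l\ge0}$. Recall that $\|f\|_{\rm H}\le\|f\|_\infty$. We need two further estimates.

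For $0\le\varrho<1$,
$$\|f(\varrho\,\cdot)\|_\infty\le\Big(1+\frac1\pi\ln\frac1{1-\varrho^2}\Big)\|f\|_{\rm H}. \tag{23}$$
Following Landau [17], put $c_j=\binom{2j}{j}4^{-j}$. Since $(\sum_jc_jt^j)^2=(1-t)^{-1}$,
$$f(\varrho z)=\sum_{j,l}c_jc_l(\varrho z)^{j+l}f_{j+l}.$$
Its norm is at most $\|f\|_{\rm H}\sum_jc_j^2\varrho^{2j}$, and $c_j^2\le1/(\pi j)$ for $j\ge1$. This proves (23).

If the Hankel matrix has rank at most $n$, then
$$\|f\|_\infty\le2n\|f\|_{\rm H} \tag{24}$$
(compare [18]). Indeed, for unit vectors $a,b$ and $|z|=1$, the matrix $[z^{j+l}a^*f_{j+l}b]$ has trace norm at most $n\|f\|_{\rm H}$. Its main diagonal and first superdiagonal sum to $a^*f(z)b$.

*Step 1: a comparison gain.* Put $\gamma=1.1/\delta_*$. Choose a stabilizing $K_*$ and $R_1=rI$ such that $\|T_*\|_\infty\le\gamma$, where
$$A_*=A+BK_*,\qquad Y(z)=(I-zA_*)^{-1},\qquad T_*=\begin{bmatrix}I\\\sqrt rK_*\end{bmatrix}Y.$$
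Let
$$W_o=\sum_{k\ge0}(A_*^k)^T(I+rK_*^TK_*)A_*^k,\qquad W_c=\sum_{k\ge0}A_*^k(A_*^k)^T.$$
Then $\|W_o^{1/2}W_c^{1/2}\|=\|T_*\|_{\rm H}\le\gamma$. Since $W_c\ge I$, we have $W_o\le\gamma^2I$.

Fix $\tau\in(0,1]$, put $\varrho^2=1-\tau$, and define
$$\Sigma=\tau\sum_{k\ge0}\varrho^{2k}A_*^k(A_*^k)^T\le\tau W_c.$$
The Cauchy–Schwarz inequality gives
$$\tau^2Y(\varrho^2z)Y(\varrho^2z)^*\le\Sigma,\qquad|z|=1. \tag{25}$$
By Parseval's identity, $\Sigma/\tau$ is the mean of $Y(\varrho\zeta)Y(\varrho\zeta)^*$ over $|\zeta|=1$. Moreover,
$$T_*(z)Y(\varrho\zeta)=\frac{zT_*(z)-\varrho\zeta T_*(\varrho\zeta)}{z-\varrho\zeta},$$
and the mean of $|z-\varrho\zeta|^{-2}$ is $1/\tau$. Hence $\|T_*\Sigma^{1/2}\|_\infty\le2\gamma$.

Let $E$ be either $\Sigma^{1/2}/(4\gamma)$ or zero. In both cases,
$$\|T_*E\|_\infty\le\tfrac12,\qquad\|E^TW_oE\|\le\tau/16. \tag{26}$$

*Step 2: the state weight.* Define a quadratic form by
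$$\|x\|_{\bar P}^2=\sup_{w\in\ell^2}\sum_{k\ge0}\big(\|x_k\|^2+r\|K_*x_k\|^2-\|w_k\|^2\big),$$
where $x_0=x+Ew_0$ and $x_{k+1}=A_*x_k+Ew_{k+1}$. By (26), the sum is at most $(\|x\|_{W_o}+\|w\|_2/2)^2-\|w\|_2^2$. Thus
$$0\le\bar P\le\tfrac43W_o,\qquad\|E^T\bar PE\|\le\tau/12.$$

For $0\le P\le\bar P$, define $M$ and $P'$ by
$$\|x\|_M^2=\|x\|^2+\min_u\big(r\|u\|^2+\|Ax+Bu\|_P^2\big),$$
$$\|x\|_{P'}^2=\sup_w\big(\|x+Ew\|_M^2-\|w\|^2\big).$$
Bounding the minimum by the choice $u=K_*x$ and using the definition of $\bar P$ gives $I\le M\le P'\le\bar P$. The map $P\mapsto P'$ is monotone. It is continuous because $\|E^TME\|\le1/12$. Its iterates from zero therefore converge to a fixed point $P=(M^{-1}-EE^T)^{-1}$.

Set $\bar Q=I+P-M$. Then $P$ solves (2) with $\alpha=0$. The gain $K$ in (3) is the usual LQ gain, so it is stabilizing. The inversion lemma gives
$$0\le P-M\le PEE^TP\le\frac\tau9W_o,\qquad I\le\bar Q\le\Big(1+\frac{\tau\gamma^2}9\Big)I. \tag{27}$$

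Put $T(z)=(I-zA_c)^{-1}$. The fixed-point equations give
$$\|A_cx+Ew\|_M^2-\|w\|^2\le\|A_cx\|_P^2\le\|x\|_M^2-\|x\|^2.$$
This inequality and the equality case of (8) give, respectively,
$$\|TE\|_\infty\le1,\qquad\|TBH^{-1/2}\|_\infty\le1. \tag{28}$$

*Step 3: comparison of the gains.* Let $G=H^{1/2}(K_*-K)$. Along $x_k=A_*^kx_0$, identity (9) reads
$$\|Gx_k\|^2=\big(\|x_{k+1}\|_P^2-\|x_k\|_P^2\big)+\|x_k\|_{P-M}^2+\big(\|x_k\|^2+r\|K_*x_k\|^2\big). \tag{29}$$
Multiply by $\varrho^{2k}$ and sum. The first term contributes at most $\tau\sum_k\varrho^{2k}\|x_{k+1}\|_P^2$. Since $\|x_k\|_{W_o}\le\|x_0\|_{W_o}$,
$$\sum_k\varrho^{2k}\|Gx_k\|^2\le\big(\tfrac43+\tfrac19+1\big)\|x_0\|_{W_o}^2\le4\|x_0\|_{W_o}^2.$$
Thus $\|GY(\varrho\,\cdot)\|_{\rm H}\le2\gamma$.

The identity $I=\varrho^2(I-zA_*)Y(\varrho^2z)+\tau Y(\varrho^2z)$ gives
$$T=\varrho^2\big(I-zTBH^{-1/2}G\big)Y(\varrho^2z)+\tau TY(\varrho^2z).$$
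By (23) and (28),
$$\|T\|_\infty\le\gamma\Big(3+\frac2\pi\ln\frac1\tau\Big)+\tau\|TY(\varrho^2\,\cdot)\|_\infty. \tag{30}$$

*Step 4: choice of parameters.* Put $\ell=\ln^+(1/(\chi\delta_*^2))$.

If $\chi\ge2$, take $\tau=e^{-\ell}$ and $E=\Sigma^{1/2}/(4\gamma)$. Then (27) gives $\bar Q\le\chi I$. By (25) and (28), the last term in (30) is at most $4\gamma$. Hence $\|T\|_\infty\le\gamma(7+2\ell/\pi)$.

If $\chi<2$, take $E=0$ and $\tau=1/(2\gamma)$. Then $\bar Q=I$, and the last term in (30) is at most $\|T\|_\infty/2$. Since $\ln(2\gamma)\le1.2+\ell/2$, we get $\|T\|_\infty\le\gamma(8+2\ell/\pi)$.

In both cases the loss $\delta_*\|T\|_\infty$ is at most $9+\ell$.

For the order bound, take $E=0$ and sum (29) without discounting. This gives $\|GY\|_{\rm H}\le\gamma$. From $T=Y-zTBH^{-1/2}GY$, (24) and (28), the loss is at most $1.1(2n+1)\le3n+1$. The better of the two tunings proves the theorem. ∎

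## Appendix B: Proof of Theorem 2(d)

*Step 1: target poles.* For $0\le j\le N$, put
$$\xi_j=\max\{2^{-j},\,N^{(j-N)/(2N)}\}.$$
Then $\xi_0=1$, $N^{-1/2}\le\xi_j\le1$, and $\xi_j/\xi_{j-1}\in[1/2,5/4]$. Summing geometric series gives
$$\sum_{i=1}^N\xi_i\min\{1,4^{j-i}\}\le1+C\xi_j\frac N{\ln N}\le C\xi_j\frac N{\ln N}. \tag{31}$$

Let $\hat\lambda_i=\lambda_i/\sqrt{\theta_i}$ and $\hat\mu_i=\hat\lambda_i\xi_i/\xi_{i-1}$. The sequence $\hat\mu_i$ is decreasing. Define $\mu_i\in(0,1)$ by $(1-\mu_i)/\sqrt{\mu_i}=\hat\mu_i$, and write
$$\Psi(z)=\prod_i\frac{z-\mu_i}{z-\theta_i}=1-\sum_i\frac{\hat g_i}{z-\theta_i},\qquad\hat g_i\ne0.$$
For $|z|=1$ and $t=|z-1|$,
$$|\Psi(z)|^2=\Psi(0)\prod_i\frac{t^2+\hat\mu_i^2}{t^2+\hat\lambda_i^2}\le\Psi(0). \tag{32}$$
To verify the inequality, use convexity of $x\mapsto\ln(t^2+e^{2x})$. The logarithm of the product is at most
$$\sum_i\frac{2\hat\mu_i^2}{t^2+\hat\mu_i^2}\ln\frac{\xi_i}{\xi_{i-1}}.$$
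The coefficients are nonnegative and nonincreasing, and $\ln\xi_j\le0$. Summation by parts shows that this sum is nonpositive.

*Step 2: the virtual weight.* The difference between the denominator and numerator of the product in (32) is a nonnegative cosine polynomial of degree at most $N-1$. By the Fejér–Riesz theorem, it is the squared modulus of a real polynomial of degree at most $N-1$. Hence there is $q\in\mathbb R^N$ such that
$$\Psi(z)\Psi(1/z)+\Xi(z)\Xi(1/z)=\Psi(0),\qquad\Xi(z)=-\sum_i\frac{\hat g_iq_i}{z-\theta_i}.$$
Taking residues at $\theta_i$ gives $\Psi(1/\theta_i)+q_i\Xi(1/\theta_i)=0$. With $\Theta=\operatorname{diag}(\theta_i)$, this says
$$X\hat g=-\Theta^{-1}\mathbf 1,\qquad X=\sum_{k\ge1}\Theta^{-k}(\mathbf 1\mathbf 1^T+qq^T)\Theta^{-k}>0. \tag{33}$$

In the coordinates $(\bar y,s)=(y/\eta,s)$, the plant is $\bar y^+=\Theta\bar y+\mathbf 1s$, $s^+=u$, independently of $\eta$. Choose $\bar Q=I$ in the original coordinates and $R_1=1$. Choose $W$ so that in the new coordinates it equals
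$$\operatorname{diag}\big(\tfrac12\Theta^{-1}qq^T\Theta^{-1}+\eta I,\ 0\big).$$
In the original coordinates, this is realized by $\alpha=1$ and $R_2=(W+BB^T)^{-1}$. The resulting gain belongs to $\mathcal K_1$.

As $\eta\to0$, the state weight in the new coordinates tends to $\operatorname{diag}(0,1)$. In the limiting problem, the virtual input displaces $\bar y$ by $\Theta^{-1}qv$ at cost $2v^2$, with $v$ scalar. For $\hat y=\Theta\bar y+\mathbf 1s$, the dynamics and cost are
$$\hat y^+=\Theta\hat y+\mathbf 1u+qv,\qquad s(0)^2+2\sum_{k\ge0}\big(u(k)^2+v(k)^2\big).$$
A square-summable input drives the state to zero exactly when
$$\hat y(0)+\sum_{k\ge0}\Theta^{-k-1}\big(\mathbf 1u(k)+qv(k)\big)=0.$$
The least-norm solution has $u(0)=-\mathbf 1^T\Theta^{-1}X^{-1}\hat y(0)=\hat g^T\hat y(0)$, by (33).

The limiting Riccati equation has a stabilizing positive semidefinite solution, because the plant is controllable and has no eigenvalue on the unit circle. Here $(P^{-1}+\Omega)^{-1}$ is read as $P(I+\Omega P)^{-1}$. This solution and its gain depend continuously on the weights by the implicit function theorem: the derivative of the equation is the invertible Stein operator of the stable virtual loop. For $\eta>0$, the stabilizing solution is the positive definite solution of (2).

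The feedback (3) therefore tends to $u=\hat g^T(\Theta\bar y+\mathbf 1s)$. Applied without the virtual input, this feedback gives the Schur characteristic polynomial $z\prod_i(z-\mu_i)$.

*Step 3: the margin.* Let $\bar A_c$ be the closed-loop matrix in the new coordinates. Then
$$\eta(zI-A_c)^{-1}=\operatorname{diag}(\eta V^{-1},1)\,(zI-\bar A_c)^{-1}\operatorname{diag}(V,\eta).$$
Only the transfer from the first $N$ disturbances to $s$ survives as $\eta\to0$. Since the rows of $V$ have norm at most 2,
$$\limsup_{\eta\to0}\frac\eta{\delta(K)}\le\max_{|z|=1}\frac2{|\Psi(z)|}\sum_i\frac{\theta_i|\hat g_i|}{|z-\theta_i|}. \tag{34}$$

We have $\Psi(0)\asymp1$ and $1-\mu_l=\lambda_l(\xi_l/\xi_{l-1})e^{O(4^{-l})}$. Consider
$$|\hat g_i|=(\lambda_i+1-\mu_i)\prod_{l\ne i}\frac{\lambda_i+1-\mu_l}{|\lambda_i-\lambda_l|}.$$
Up to a multiplier $\exp O(4^{-l}+4^{-|i-l|})$, the $l$th factor is $\xi_l/\xi_{l-1}$ for $l<i$ and one for $l>i$. Hence $|\hat g_i|\asymp\lambda_i\xi_i$.

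Given $z$ on the circle, let $j$ be the number of indices with $\lambda_i\ge t$. Up to a multiplier $\exp O(4^{-|i-j|})$, the $i$th factor in (32) is $(\xi_i/\xi_{i-1})^2$ for $i\le j$ and one for $i>j$. Hence $|\Psi(z)|\asymp\xi_j$.

Finally, $|z-\theta_i|\ge\max\{\lambda_i,t\}$. By (31), the right side of (34) is at most
$$C\max_{0\le j\le N}\frac1{\xi_j}\sum_i\xi_i\min\{1,4^{j-i}\}\le C\frac N{\ln N}.$$
This proves (d). ∎
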